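# Exact ℓ∞ Robustness Verification Is Hard for Almost All Gaussian ReLU Networks, Assuming LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the pointwise $\ell_\infty$ robustness of a random ReLU network can be verified in polynomial time. The networks are two-class classifiers with independent Gaussian parameters, any fixed number of hidden layers of width $n$, and input dimension between $n$ and $\mathrm{poly}(n)$. Assume that Learning with Errors (LWE) is hard for polynomial-size circuits, and fix $\eta>0$. We prove that every sound polynomial-time verifier misses the true robustness radius by a relative error of at least $n^{-1/2-\eta}$ on all but a vanishing fraction of these networks. In particular, exact verification exceeds every polynomial time budget on almost all of them. The exponent is sharp, since a spectral certificate achieves relative error $\tilde O(n^{-1/2})$. The obstacle is soundness: an efficient attack finds an adversarial example whose distance is optimal up to relative error $\tilde O(n^{-11/20})$. For one hidden layer and input dimension at least $n^4$, we also prove that exact verification is hard in every $\ell_p$ norm with $p>2$.

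## 1. Introduction

A small change to the input of a neural network can alter its prediction, and a robustness verifier is meant to rule this out. For a classifier given by the sign of $f:\mathbb R^d\to\mathbb R$, the quantity of interest at an input $x$ is the distance to the decision boundary,

$$\epsilon_p^*:=\inf\{\|v\|_p: f(x+v)=0\}.\tag{1}$$

Computing it for ReLU networks is NP-hard (Katz et al., 2017; Weng et al., 2018). The hard instances, however, are networks built to encode combinatorial problems. One may hope that ordinary networks have enough structure to be verified exactly.

Geometric verifiers pursue this hope. GeoCert (Jordan et al., 2019) visits activation regions in order of distance from $x$. LayerCert (Lim et al., 2020) organizes that search by layer and provably reduces the work. If stopped early, both yield a lower bound on $\epsilon_p^*$. This raises two questions. Can some better use of the geometry make exact verification efficient on typical networks? If not, how close to $\epsilon_p^*$ can an efficient lower bound get?

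In this paper we answer both questions for $p=\infty$ and Gaussian networks of any fixed depth, with width $n$ and $n\le d\le\mathrm{poly}(n)$.

1. **Hardness (Theorem 5.2).** Under LWE, a sound polynomial-time verifier reaches $(1-n^{-1/2-\eta})\epsilon_\infty^*$ only with probability $o(1)$.
2. **A matching certificate (Theorem 4.1).** The radius $(1-\tilde O(n^{-1/2}))\epsilon_\infty^*$ can be certified with high probability.
3. **A more accurate attack (Theorem 4.3).** An adversarial example at distance $(1+\tilde O(n^{-11/20}))\epsilon_\infty^*$ can be found with high probability.

The hardness is not special to the cube. Theorem 5.3 proves it for exact verification with every $p>2$, when there is one hidden layer and $d\ge n^4$.

The exponent $1/2$ has a geometric explanation. About $\sqrt n$ neurons are close enough to their hyperplanes for an optimal attack to consider switching them. Each switch is worth about $1/n$ in the output, and for many neurons it almost exactly breaks even. Grouping those neurons into $k$ blocks gives $2^k$ nearly tied attacks. We resample the first layer, undetectably, so that one secret attack among them improves by almost $n^{-1/2}$. A sound verifier must allow for this possibility even when the network is truly Gaussian.

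**Notation.** We write $A\lesssim B$ or $A=\tilde O(B)$ if $|A|\le B\log^Cn$ for a constant $C$. "With high probability" (whp) means with probability $1-o(1)$. "Negligible" means smaller than every inverse polynomial in $n$. An unmarked norm is the Euclidean or operator norm, and set subscripts select entries. Throughout,

$$\tau=n^{-1/2},\qquad \rho=n^{-1/4},\qquad \delta=n^{-1/20}.$$

## 2. Related work

Besides the geometric methods, exact verifiers use mixed-integer programming or branch-and-bound (Tjeng et al., 2019; Bunel et al., 2020). Worst-case hardness extends to parameterization by the input dimension (Froese et al., 2026). The closest complexity result is due to Soltanalian (2026), who shows that exact verification stays hard when Gaussian noise is added to an adversarially chosen network. There the hardness comes from a formula encoded in the base network. Our distribution has no adversarial part. Salman et al. (2019) study the limits of a family of convex relaxations, whereas our lower bound covers all efficient sound methods.

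Random networks of fixed depth behave almost linearly near a given input, so gradient methods find adversarial examples (Daniely and Schacham, 2020; Bartlett et al., 2021; Montanari and Wu, 2023). We borrow this picture, and Gaussian conditioning as used by Montanari and Wu. Our argument needs the next term of the expansion, at the global optimum.

Proving that certification is hard by planting an undetectable solution is an established strategy; see Bandeira et al. (2020). Goldwasser et al. (2022) observed that undetectable backdoors obstruct robustness certification. They built such backdoors for random Fourier features from continuous LWE, and for a one-hidden-layer ReLU model from sparse PCA. Our Lemma C.1 is a variant of the "Gaussian pancake" reductions of Bruna et al. (2021) and Gupte et al. (2022). What is new here is a planted perturbation that beats the nearest natural adversarial example of a standard deep network, by essentially the largest margin possible.

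## 3. Local Structure of Random ReLU Networks

### 3.1 Networks and Verifiers

Fix constants $L\ge1$ and $C_0\ge1$. Let $n\le d\le n^{C_0}$, and let $x\in[-1,1]^d$ be any input chosen independently of the network.

**Definition 3.1** (Gaussian network). Set $x^0=x$, $z^{l+1}=W^lx^l+b^l$ for $0\le l\le L$, $x^l=\mathrm{relu}(z^l)$ for $1\le l\le L$, and $f(x)=z^{L+1}\in\mathbb R$. Hidden layers have width $n$. All parameters are independent, with weights $N(0,2/\text{fan-in})$ and biases $N(0,1)$.

**Definition 3.2** (Sound verifier). A sound $\ell_p$ verifier is an algorithm, possibly randomized, whose output satisfies $V(f,x)\le\epsilon_p^*$ for every choice of the parameters.

Algorithms receive the parameters rounded to $n$ binary places, and $x$ has polynomially many bits. Rounding changes $f$ by $2^{-\Omega(n)}$ on the balls we consider. Whp it changes neither the activation pattern nor the signs of the gradient at $x$. All our estimates have inverse-polynomial slack, so we calculate with real numbers. Replacing $f$ by $-f$ if necessary, we treat the case $f(x)<0$.

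### 3.2 Expansion Around the Input

Let $z\in\mathbb R^{Ln}$ list the hidden preactivations at $x$, and let $D^l=\mathrm{diag}(\mathbf 1[z^l>0])$. For $1\le m<l\le L+1$ put

$$T^{l,m}=W^{l-1}D^{l-1}\cdots D^{m+1}W^m.$$

We use the following objects.

- $T$ is the strictly block lower triangular matrix with blocks $T^{l,m}$, $l\le L$.
- $a\in\mathbb R^{Ln}$ has blocks $a^m=(T^{L+1,m})^\top$. It gives the effect of each neuron on the output.
- $M\in\mathbb R^{Ln\times n}$ has blocks $M^1=I$ and $M^l=T^{l,1}D^1$. It is the Jacobian of $z$ with respect to $z^1$.
- $G=\sqrt{d/2}\,W^0$, $\;J=MG$, $\;\alpha=D^1a^1$ and $g=G^\top\alpha$. Thus $g$ is the rescaled gradient of $f$.

For $\omega\in[-1,1]^d$ write $F(r,\omega)=f(x+r\omega/\sqrt{2d})$, and let $r^*=\sqrt{2d}\,\epsilon^*_\infty$. Define

$$\omega^0=\mathrm{sign}(g),\quad e=\omega-\omega^0,\quad \lambda(\omega)=\frac1d\sum_j|g_j||e_j|,\quad \gamma=\frac{\|g\|_1}{d},\quad r_0=\frac{|f(x)|}{\gamma}.$$

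The nonlinear residual of neuron $i$ is

$$R_i(t)=\mathrm{relu}(z_i+t)-\mathrm{relu}(z_i)-t\,\mathbf 1[z_i>0].$$

It is 1-Lipschitz and satisfies $0\le R_i(t)\le(|t|-|z_i|)_+$. Let $h$ be the change in the preactivations, and let $y_i=R_i(h_i)$. Unrolling $h^{l+1}=W^l(D^lh^l+y^l)$ gives the exact identities

$$h=\frac rdJ\omega+Ty,\qquad F(r,\omega)=(r-r_0)\gamma-r\lambda(\omega)+a\cdot y.\tag{2}$$

Let $S_t=\{i:|z_i|\le t\}$ and $E_t=\{j:|g_j|\le t\}$. Let $\Lambda=\log^{C_1}n$, with $C_1$ fixed by Lemma 3.5.

**Definition 3.3** (Regular network). A network is regular at $x$ if:

- **(R1)** $|f(x)|,\gamma\in[\Lambda^{-1},\Lambda]$, $\;\|T\|\le\Lambda$, $\;\max|J_{ij}|\le\Lambda$, $\;\|a\|_\infty\le\Lambda\tau$ and $\|J\omega^0\|_\infty\le\Lambda\tau d$.
- **(R2)** For all $t\ge\tau$, we have $|S_t|\le\Lambda nt$, $\;|E_t|\le\Lambda dt$ and $\|J_{S_t,E_t}\|^2\le\Lambda dt$.

Regularity can be tested in polynomial time, since the sets change at only $Ln+d$ values of $t$.

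### 3.3 The Unobserved Part of the First Layer

Let $\mathcal F$ be the information obtained by revealing, in order, all parameters except $W^0$, then $Gx$, then $g$, and then $G\omega^0$. Let $P$ project onto $\alpha^\perp$, and let $\Pi$ project onto $\{x,\omega^0\}^\perp$.

Each observation of $G$ is linear, in a direction determined by earlier observations. Hence $PG\Pi$ is still an unconditioned Gaussian given $\mathcal F$. Filling in the complementary directions with fresh Gaussians, we get

$$G=\bar G+PG^\circ\Pi,\tag{3}$$

where $\bar G$ is determined by $\mathcal F$ and $G^\circ$ is a standard Gaussian matrix independent of $\mathcal F$. Substituting *any* matrix for $G^\circ$ in (3) leaves $\mathcal F$ unchanged, and with it $f(x),z,T,a,M,g$ and $J\omega^0$.

Set $\nu_i=1$ for neurons in layer 1, and $\nu_i=\frac2n\|D^{l-1}M^{l-1}\|_F^2$ for neurons in layer $l\ge2$.

**Definition 3.4** (Typical pair). The pair $(f,G^\circ)$ is typical if:

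- **(T1)** $f$ is regular.
- **(T2)** Every row of $Z:=J-MG^\circ$ has norm at most $\Lambda\tau\sqrt d$.
- **(T3)** All $\nu_i\le\Lambda$. For $m\le n$ and all sets $I,I'$ of at most $m$ neurons, both $\|T_{I,I'}\|$ and $\|M_IM_I^\top-\mathrm{diag}(\nu_I)\|$ are at most $\Lambda\sqrt{m/n}$.
- **(T4)** $\|\alpha\|\in[\Lambda^{-1},\Lambda]$, and the empirical distribution function of the $g_j$ is uniformly within $\Lambda n^{-1/3}$ of that of $N(0,\|\alpha\|^2)$.

Conditions (T3) and (T4) depend only on $\mathcal F$.

**Lemma 3.5.** If $C_1$ is a large enough constant, then a Gaussian network gives a typical pair whp.

All proofs are in the appendices.

## 4. Approximating the Radius Efficiently

### 4.1 Certifying the Linear Estimate

Linearizing $f$ gives the familiar estimate $|f(x)|/\|\nabla f(x)\|_1=r_0/\sqrt{2d}$ (Moosavi-Dezfooli et al., 2016). In general it is not a lower bound. A regularity test turns it into one.

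> **Algorithm 1** (`certify`)
> 1. If $f$ is not regular at $x$, return $0$.
> 2. Otherwise return $(r_0-\tau\log^Cn)_+/\sqrt{2d}$, for a large constant $C$.

**Theorem 4.1** (Certification). For large $n$, Algorithm 1 is a sound polynomial-time $\ell_\infty$ verifier. On a Gaussian network it whp returns at least $(1-\tilde O(n^{-1/2}))\epsilon_\infty^*$.

### 4.2 The Second-Order Term

At the next order, the problem separates into one small problem per neuron. Let $S=S_{\tau/\delta}$, let $\bar h=r_0J\omega^0/d$, and let $\beta=1/(\sqrt{2\pi}\|\alpha\|)$. For $i\in S$ and $u\in\mathbb R^S$ define

$$\varphi_i(t)=a_iR_i\big(\bar h_i+2\beta r_0\sqrt{\nu_i}\,t\big)-\beta r_0t^2,\qquad \varphi(u)=\sum_{i\in S}\varphi_i(u_i).$$

The first term is the benefit of displacing neuron $i$. The second is the cost of departing from $\omega^0$ to do so. Each $\varphi_i$ has two quadratic pieces, so a maximizer $u^*$ of $\varphi$ is easy to compute. Put

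$$r_1=r_0-\varphi(u^*)/\gamma.$$

**Proposition 4.2** (Second-order radius). For a Gaussian network, $|r^*-r_1|\lesssim\tau\delta$ whp.

To obtain an attack, take a polar decomposition $M_S=(M_SM_S^\top)^{1/2}U$, where $U$ has orthonormal rows. Then $H:=UG^\circ$ is a standard Gaussian matrix independent of $\mathcal F$. Define

$$\omega_u=\mathrm{sign}(g+H^\top u).$$

> **Algorithm 2** (`attack`)
> 1. Compute $u^*$, $r_1$ and $U$. Sample $G^\circ$ as in (3).
> 2. Return $v=(r_1+\tau\delta\log^Cn)\,\omega_{u^*}/\sqrt{2d}$, for a large constant $C$.

**Theorem 4.3** (Attack). On a Gaussian network, the output of Algorithm 2 whp satisfies $f(x)f(x+v)<0$ and $\|v\|_\infty\le(1+\tilde O(n^{-11/20}))\epsilon^*_\infty$.

## 5. Hardness of Verification

**Assumption 5.1** (LWE). Let $Q=2^{\lceil\sqrt k/2\rceil}$, and let $s$ be uniform in $\{0,1\}^k$. A sample is a pair $(A,A_0)$, where $A$ is uniform in $\{0,\frac1Q,\dots,\frac{Q-1}Q\}^k$ and $A_0=A\cdot s+\chi\bmod1$ with $\chi\sim N(0,1/100)$. No circuit family of size $\mathrm{poly}(k)$ distinguishes polynomially many such samples, with non-negligible advantage, from samples in which $A_0$ is uniform and independent of $A$.

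This is the standard binary-secret form of LWE. By the reductions of Peikert (2009) and Brakerski et al. (2013), it follows from the worst-case hardness, for circuits, of approximating the length of a shortest lattice vector within polynomial factors. Those reductions may give a smaller noise level that depends on $s$. Our proofs apply unchanged in that case.

**Theorem 5.2** (Hardness for $\ell_\infty$). Suppose Assumption 5.1 holds. Fix $L\ge1$ and $\eta>0$, and let $n\le d\le n^{C_0}$. For every sound polynomial-time $\ell_\infty$ verifier $V$ and a Gaussian network $f$,

$$\Pr\big[V(f,x)\ge(1-n^{-1/2-\eta})\,\epsilon_\infty^*\big]\longrightarrow0 .$$

An exact algorithm for (1) that returns $0$ on timeout is a sound verifier. So every exact algorithm exceeds any given polynomial budget on a $1-o(1)$ fraction of Gaussian networks. This includes LayerCert with any sound pruning routines. The proof asks the verifier about only one efficiently computable radius, so it also applies to the decision version of verification.

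The mechanism is as follows. Switching a set of neurons changes the gradient, and an $\ell_\infty$ attack profits from the $\ell_1$ norm of the new gradient. We arrange that, for one secret choice of blocks, the new gradient has unusually few coordinates near zero. This raises its $\ell_1$ norm.

The same perturbation raises the $\ell_q$ norm for every $q<2$, which gives our last result.

**Theorem 5.3** (Hardness for $p>2$). Suppose Assumption 5.1 holds. Fix $2<p<\infty$, and let $L=1$ and $n^4\le d\le n^{C_0}$. For every sound polynomial-time $\ell_p$ verifier $V$ and a Gaussian network $f$,

$$\Pr\big[V(f,x)\ge(1-n^{-3/2})\,\epsilon_p^*\big]\longrightarrow0 .$$

## 6. Conclusion

For Gaussian networks of fixed depth with $n\le d\le\mathrm{poly}(n)$, and under LWE, the best relative accuracy of efficient sound $\ell_\infty$ verification is $n^{-1/2+o(1)}$. A checked linearization attains it, and no polynomial amount of region search improves the exponent, although attacks do better.

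These results concern untrained two-class networks. For finite $p>2$ we have treated only one hidden layer with large input dimension, and we do not claim that the exponent $3/2$ is sharp. The argument gives no lower bound for $p\le2$.

## A. Proofs for the Certificate

### A.1 Lemmas on Regular Networks

This subsection is deterministic.

**Lemma A.1.** Let $f$ be regular, $0<r\lesssim1$, $\omega\in[-1,1]^d$ and $\mu=\max(\lambda(\omega),\tau)^{1/2}$. Then

$$\|e\|^2\lesssim d\mu,\qquad\|y\|\lesssim\mu,\qquad|\mathrm{supp}\,y|\lesssim n\mu^2,\qquad\|y\|_1\lesssim(\mu^2/\tau)^{2/3}.$$

Moreover, there is $t_0\lesssim\tau$ such that $\sum_{i\notin S_t}y_i\lesssim\mu^2/t$ for all $t\ge t_0$.

*Proof.* Since $|e_j|\le2$, we have $\|e\|_1\le2|E_\mu|+d\lambda/\mu\lesssim d\mu$. This gives $\|e\|^2\lesssim d\mu$ and $\|Je\|_\infty\lesssim d\mu$.

We next show that

$$\|J_{S_t}e\|\lesssim dt\qquad\text{for }t\ge\mu.\tag{4}$$

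Split the coordinates into $E_t$ and the shells $E_{2^mt}\setminus E_{2^{m-1}t}$, $m\ge1$. By (R1), only $O(\log n)$ shells are nonempty. On $E_t$ the squared norm of $e$ is at most $4\Lambda dt$, so by (R2) this part contributes at most $2\Lambda dt$. On shell $m$ the squared norm is at most $4d\lambda/(2^mt)$. By (R2) at scale $2^mt$, that shell contributes at most $2d\sqrt{\Lambda\lambda}\lesssim dt$. This proves (4).

Write $h=rJ\omega^0/d+h'$, where $h'=rJe/d+Ty$. Set $t_0=\tau+2r\|J\omega^0\|_\infty/d\lesssim\tau$. Then

$$y_i\le|h'_i|+t_0\ \ \text{on }S_{t_0},\qquad y_i\le(|h_i'|-|z_i|/2)_+\ \ \text{off }S_{t_0}.\tag{5}$$

We prove $\|h'_{\mathrm{supp}\,y}\|\lesssim\mu$ and $\|y\|\lesssim\mu$ layer by layer. Suppose these bounds hold below layer $l$. Then the layer-$l$ part of $Ty$ has norm $\tilde O(\mu)$, so $\|h^l\|_\infty\le t$ for some $\mu\le t\lesssim\mu$. Hence $y^l$ is supported in $S_t$, and (4) bounds the norm of $h'$ on that support by $\tilde O(\mu)$. By (5), $\|y^l\|\lesssim\mu+t_0|S_{t_0}|^{1/2}\lesssim\mu$. This completes the induction.

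Let $t\ge t_0$. If $i\notin S_t$ and $y_i>0$, then (5) gives $|h_i'|>t/2$ and $y_i\le2(h_i')^2/t$. There are therefore $\tilde O(\mu^2/t^2)$ such neurons, and their residuals sum to $\tilde O(\mu^2/t)$. Taking $t=t_0$ bounds the support.

Finally, $\|y\|_1\lesssim\mu\sqrt{nt}+\mu^2/t$. Take $t=t_0(\mu^2/\tau)^{1/3}$. ∎

**Lemma A.2.** If $f$ is regular, then $|r^*-r_0|\lesssim\tau$. If also $|r-r_0|\lesssim\tau$ and $F(r,\omega)\ge0$, then $\lambda(\omega)\lesssim\tau$.

*Proof.* For $r\in[r_0/2,2r_0]$, Lemma A.1 gives $|a\cdot y|\lesssim\tau(1+\lambda/\tau)^{2/3}$. By Young's inequality this is at most $r\lambda/2+\tilde O(\tau)$. So (2) yields

$$F(r,\omega)\le(r-r_0)\gamma-r\lambda(\omega)/2+\tilde O(\tau),\qquad F(r,\omega^0)\ge(r-r_0)\gamma-\tilde O(\tau).$$

Both claims follow, since $r_0,\gamma\gtrsim1$. ∎

### A.2 Correctness Proof

*Proof of Lemma 3.5.* All bounds below hold whp, and their constants do not depend on $\Lambda$. Write $\hat x=x/\|x\|$ and $\hat\alpha=\alpha/\|\alpha\|$, omitting terms with $\hat x$ if $x=0$.

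*Products of weight matrices.* We have $\|W^l\|=O(1)$ for $l\ge1$. Hence $\|T\|,\|M\|,\|a\|$ and the $\nu_i$ are $O(1)$.

Each of $T^{l,m}$ and $M^l$, $l\ge2$, has the form $W^{l-1}B$, where $\|B\|=O(1)$ and $B$ depends only on earlier layers. The same holds for $\alpha^\top$, with left factor $W^L$. Conditioning on the earlier layers and using Gaussian tails gives

$$\|a\|_\infty,\ \|M\alpha\|_\infty\lesssim\tau,\qquad \max|J_{ij}|,\ \|MG\hat x\|_\infty,\ |\alpha^\top G\hat x|\lesssim1.\tag{6}$$

Under the same conditioning, an $m\times m$ submatrix of $W^{l-1}B$ has norm $\tilde O(\sqrt{m/n})$ except with probability $n^{-10m}$. A union bound handles $T_{I,I'}$ and the blocks of $M_IM_I^\top$ between different layers.

For a diagonal block, fix a unit vector $u$. Then $\|u^\top W^{l-1}_IB\|^2$ is a weighted sum of chi-squared variables whose mean is the value of $\nu$ in layer $l$. By Bernstein's inequality, it deviates by $\tilde O(\sqrt{m/n})$ except with probability $n^{-10m}$. A $1/4$-net and a union bound give (T3).

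*The backward vectors.* Put $\alpha^{L+1}=1$ and $\alpha^l=D^l(W^l)^\top\alpha^{l+1}$, so that $\alpha=\alpha^1$. The signs within a layer are independent fair coins, so at least $n/3$ neurons have each sign. Condition on $W^lx^l$ and on all parameters except $W^l$. This fixes $D^l$ and $\alpha^{l+1}$.

The space $\mathrm{range}(D^l)\cap(x^l)^\perp$ has dimension at least $n/3-1$. On it, $\alpha^l$ is an isotropic Gaussian of variance $2\|\alpha^{l+1}\|^2/n$. Hence $\|\alpha^l\|\ge\|\alpha^{l+1}\|/2$, and every $\|\alpha^l\|$ is $\Theta(1)$.

*The gradient.* Given the first two items of $\mathcal F$, we can write $g=g^\circ+\zeta\hat x$ with $g^\circ\sim N(0,\|\alpha\|^2I)$. By (6), $|\zeta|\lesssim1$. Thus $\gamma=\Theta(1)$ and $\|g\|\lesssim\sqrt d$. The correction $\zeta\hat x$ moves only $\tilde O(d^{2/3})$ coordinates by more than $d^{-1/3}$. The Dvoretzky–Kiefer–Wolfowitz inequality for $g^\circ$ now gives (T4).

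*Counts.* All but at most one of the $g_j$ are conditionally Gaussian with variance at least $\|\alpha\|^2/2$. Each $z_i$ has density at most 1 because of its bias. Markov's inequality at the dyadic scales $t\in[\tau,1]$ bounds $|E_t|$ and $|S_t|$ as required, and the bounds are trivial for $t\ge1$. Likewise $f(x)$ has bounded density and bounded second moment, so $1\lesssim|f(x)|\lesssim1$.

*The matrix $Z$.* By (3), its $i$th row is

$$(M_i\hat\alpha)\,\hat\alpha^\top(G-G^\circ)+M_iP(G-G^\circ)(I-\Pi).$$

The first term has norm $\tilde O(\tau\sqrt d)$ by (6). For the second, extend $\hat x$ to an orthonormal basis of $\mathrm{span}(x,\omega^0)$ by at most one vector $x'$. We have $|M_iPG\hat x|\lesssim1$ by (6). The numbers $M_iPGx'$, $M_iPG^\circ\hat x$ and $M_iPG^\circ x'$ are centered Gaussians of bounded variance, given the first three items of $\mathcal F$. So the second term has norm $\tilde O(1)$. Since $\tau\sqrt d\ge1$, (T2) follows.

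Finally, $J=MG^\circ+Z$ with $G^\circ$ independent of $\mathcal F$. Therefore $\|J\omega^0\|_\infty\lesssim\sqrt d+\tau d\lesssim\tau d$. For all the polynomially many pairs $(S_t,E_t)$ with $t\ge\tau$,

$$\|J_{S_t,E_t}\|\lesssim1+|S_t|^{1/2}+|E_t|^{1/2}+\tau\sqrt{d|S_t|}\lesssim\sqrt{dt}.$$

This completes (T1). ∎

*Proof of Theorem 4.1.* Lemma A.2 holds for every regular network, which gives soundness. Together with $r_0\gtrsim1$ and Lemma 3.5, it also gives the accuracy. ∎

## B. Proofs for the Second-Order Term

### B.1 Lemmas on Near-Optimal Attacks

For a typical pair, $|S|\lesssim\sqrt n/\delta$ and $\|a_S\|\lesssim\rho\delta^{-1/2}$. Comparing $\varphi_i(u_i^*)$ with $\varphi_i(0)$ gives $|u_i^*|\le2\sqrt{\nu_i}|a_i|\lesssim\tau$. Consequently $u_i^*=\varphi_i(u_i^*)=0$ unless $|z_i|\lesssim\tau$, and so

$$\|u^*\|\lesssim\rho,\qquad|r_1-r_0|\lesssim\tau.$$

Define

$$\xi(\omega)=He/d,\qquad Y(\omega)=-r_0\lambda(\omega)+\sum_{i\in S}a_iR_i\big(\bar h_i+r_0\sqrt{\nu_i}\,\xi_i(\omega)\big).$$

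The first lemma removes the interactions between layers. It is deterministic.

**Lemma B.1.** Suppose $(f,G^\circ)$ is typical, $|r-r_0|\lesssim\tau$, $\lambda(\omega)\lesssim\tau$ and $\|\xi(\omega)\|\lesssim\rho$. Then

$$F(r,\omega)=(r-r_0)\gamma+Y(\omega)+\tilde O(\tau\delta).$$

*Proof.* Apply Lemma A.1 with $\mu\lesssim\rho$. Neurons outside $S$ contribute $\tilde O(\tau\delta)$ to $a\cdot y$. Also $|r-r_0|\lambda\lesssim\tau^2$.

Let $\Sigma=\mathrm{diag}(\sqrt{\nu_S})$. By (2), the vector $h_S-\bar h_S-r_0\Sigma\xi$ equals

$$(Ty)_S+\frac rdZ_Se+r\big((M_SM_S^\top)^{1/2}-\Sigma\big)\xi+(r-r_0)\Big(\frac{\bar h_S}{r_0}+\Sigma\xi\Big).$$

We bound the norms of the four terms.

1. Since $|\mathrm{supp}\,y|\lesssim\sqrt n$, (T3) bounds the first by $\tilde O(\rho^2\delta^{-1/2})$.
2. By (T2) and $\|e\|^2\lesssim d\rho$, the second is $\tilde O(\rho^{3/2}\delta^{-1/2})$.
3. Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$. By (T3), the third is $\tilde O(\rho^{3/2}\delta^{-1/4})$.
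4. The fourth is $\tilde O(\tau\rho\delta^{-1/2})$.

Each is $\tilde O(\rho\delta^2)$. The $R_i$ are 1-Lipschitz, so the resulting error in $a\cdot y$ is $\tilde O(\|a_S\|\rho\delta^2)=\tilde O(\tau\delta)$. ∎

In the next two lemmas, fix a value of $\mathcal F$ satisfying (T4) and the bounds on $|S_t|$ and $|E_t|$. The first covers both the Gaussian and the planted distribution.

**Lemma B.2.** Let $\|u\|\lesssim\rho$ and $\pi_c(X)=1-c\cos\vartheta X$. Suppose the columns $H_j$ are independent, with densities proportional to $\Gamma\mapsto\pi_c(g_j+u\cdot\Gamma)$ relative to the standard Gaussian measure. Assume that either $c=0$, or

$$0<c\le1,\qquad\vartheta\|u\|\ge\log n,\qquad\vartheta\rho\lesssim n^{1/120}.$$

Then whp

$$\lambda(\omega_u)=\beta\|u\|^2-\frac{2c\beta}{\vartheta^2}+\tilde O(\tau\delta^{3/2}),\qquad\|\xi(\omega_u)-2\beta u\|\lesssim\rho\delta^{3/2}.$$

The same estimates hold for the means of $\lambda(\omega_u)$ and $\xi(\omega_u)$.

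*Proof.* Let $\Gamma$ be standard Gaussian and $\Delta=u\cdot\Gamma$. When $c>0$, $\mathbb E\cos\vartheta\Delta=\exp(-\vartheta^2\|u\|^2/2)$ is negligible. So the normalizing constants are negligibly close to 1. We may also restrict to $|\Delta|\le\|u\|\log n$ at negligible cost.

Suppose $\psi$ is supported within $\tilde O(\rho)$ of zero. In that range the Gaussian distribution function in (T4) is linear with slope $\beta$, up to $\tilde O(\rho^3)$. Integration by parts gives

$$\Big|\frac1d\sum_j\psi(g_j)-\beta\int\psi\Big|\lesssim n^{-1/3}\cdot(\text{total variation of }\psi).$$

For fixed $\Delta$, let $e_\Delta(t)=\mathrm{sign}(t+\Delta)-\mathrm{sign}(t)$. Apply the bound to

$$\psi_1(t)=e_\Delta(t)\,\pi_c(t+\Delta),\qquad\psi_2(t)=|t|\,|e_\Delta(t)|\,\pi_c(t+\Delta).$$

Their variations are $\tilde O(n^{1/120})$ and $\tilde O(\rho n^{1/120})$. The errors are therefore $\tilde O(\rho\delta^{3/2})$ and $\tilde O(\tau\delta^{3/2})$. The integrals are

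$$\int\psi_1=2\int_0^\Delta\pi_c(X)\,dX=2\Delta-\frac{2c\sin\vartheta\Delta}{\vartheta},$$

$$\int\psi_2=2\int_0^\Delta(\Delta-X)\pi_c(X)\,dX=\Delta^2-\frac{2c(1-\cos\vartheta\Delta)}{\vartheta^2}.$$

Averaging the second identity over $\Gamma$ gives the mean of $\lambda$. For the mean of $\xi$, multiply the first identity by $\Gamma$ and use

$$\mathbb E[\Gamma\Delta]=u,\qquad\mathbb E[\Gamma\sin\vartheta\Delta]=\vartheta u\,\mathbb E\cos\vartheta\Delta.$$

The error term does not grow, because $\|\mathbb E[\Gamma\varepsilon]\|\le\sup|\varepsilon|$ for any scalar random variable $\varepsilon$.

For concentration, replace the $j$th summands by zero when $|u\cdot H_j|>\|u\|\log n$ or $\|H_j\|_\infty>\log n$. This changes the means negligibly, and whp it changes nothing. Only the $\tilde O(d\rho)$ columns with $|g_j|\le\|u\|\log n$ can now contribute. By Hoeffding's inequality, $\lambda$ fluctuates by $\tilde O(\rho\sqrt{\rho/d})$, and each coordinate of $\xi$ by $\tilde O(\sqrt{\rho/d})$. Since $\sqrt{|S|\rho/d}\lesssim\rho\delta^2$, both estimates follow. ∎

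Substituting these estimates into $Y$ and using $\|a_S\|\lesssim\rho\delta^{-1/2}$, we obtain whp

$$Y(\omega_u)=\varphi(u)+\frac{2c\beta r_0}{\vartheta^2}+\tilde O(\tau\delta).\tag{7}$$

**Lemma B.3.** If $H$ is standard Gaussian, then whp every $\omega$ with $\lambda(\omega)\lesssim\tau$ satisfies $\|\xi(\omega)\|\lesssim\rho$ and $Y(\omega)\le\varphi(u^*)+\tilde O(\tau\delta)$.

*Proof.* Define

$$\Phi(u)=\max_\omega\big(u\cdot\xi(\omega)-\lambda(\omega)\big)=\frac2d\sum_j\big(-\omega_j^0\,u\cdot H_j-|g_j|\big)_+ .$$

The maximum is attained at $\omega_u$. Fix $\rho_1$ with $\rho\le\rho_1\lesssim\rho$. For $\|u\|\le\rho_1$, Lemma B.2 gives $\mathbb E\Phi(u)=\beta\|u\|^2+\tilde O(\tau\delta)$.

By shifting the Gaussian density, the $l$th moment of the $j$th summand is at most $l!\,\rho_1^l\exp(-g_j^2/2\rho_1^2)$. By the bound on $|E_t|$, these exponentials sum to $\tilde O(d\rho)$. Bernstein's inequality then gives

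$$\Phi(u)\le\mathbb E\Phi(u)+\tilde O\big(\sqrt{\rho^3t/d}+\rho t/d\big)$$

except with probability $\exp(-t)$.

Take $t=\tilde O(\sqrt n/\delta)$ large enough for a union bound over a $1/n$-net of the ball. The deviation is then $\tilde O(\tau\delta^2)$. Whp $\|H\|=O(\sqrt d)$, so $\Phi$ is $O(1)$-Lipschitz. Hence, simultaneously for all $\omega$ and all $\|u\|\le\rho_1$,

$$\lambda(\omega)\ge u\cdot\xi(\omega)-\beta\|u\|^2-\tilde O(\tau\delta).$$

Taking $u$ of length $\rho$ in the direction of $\xi$ shows that $\|\xi\|\lesssim\rho$. We may then apply the bound again, with a larger $\rho_1$, to $u=\xi/(2\beta)$. This gives $\lambda\ge\|\xi\|^2/(4\beta)-\tilde O(\tau\delta)$. Therefore $Y(\omega)\le\varphi(\xi/(2\beta))+\tilde O(\tau\delta)\le\varphi(u^*)+\tilde O(\tau\delta)$. ∎

### B.2 Correctness Proof

*Proof of Proposition 4.2 and Theorem 4.3.* Choose $\omega$ with $F(r^*,\omega)=0$. Lemmas A.2, B.3 and B.1 give

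$$0\le(r^*-r_0)\gamma+\varphi(u^*)+\tilde O(\tau\delta),$$

so $r^*\ge r_1-\tilde O(\tau\delta)$.

Conversely, Lemma B.1 and (7) with $c=0$ give $F(r,\omega_{u^*})=(r-r_1)\gamma+\tilde O(\tau\delta)$ for $|r-r_1|\le\tau$. This is positive at $r=r_1+\tau\delta\log^Cn$ when $C$ is large. Since $r^*\gtrsim1$, both statements follow. ∎

## C. Proofs of Hardness

### C.1 Lemmas on Planting

Let $c=\mathbb E\cos2\pi\chi\in[0.8,1]$, where $\chi$ is the LWE noise.

**Lemma C.1.** Let $n^{\Omega(1)}\le k\le m\le n$. Let $u_0,\dots,u_k\in\mathbb R^m$ be pairwise orthogonal, let $t\in\mathbb R^d$, and suppose $\vartheta\|u_b\|\ge k$ for $1\le b\le k$. Assume all these data have polynomial magnitude. For uniform $s\in\{0,1\}^k$, put

$$u^s=u_0+\sum_{b=1}^ks_bu_b.$$

Given $s$, let $H\in\mathbb R^{m\times d}$ have independent columns with densities proportional to $\pi_c(t_j+u^s\cdot\Gamma)$ relative to the standard Gaussian measure. Under Assumption 5.1, polynomial-size circuits cannot distinguish $H$ from a standard Gaussian matrix.

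*Proof.* We generate column $j$ by rejection sampling. Take a fresh sample $(A,A_0)$, and add a uniform vector in $[0,1/Q)^k$ to $A$ to get $A'$. Draw a standard Gaussian $\Gamma$ conditioned on

$$\vartheta\,u_b\cdot\Gamma/2\pi\equiv A'_b\pmod1\qquad(1\le b\le k).$$

By orthogonality, this needs only one-dimensional discrete Gaussian sampling. Accept $\Gamma$ with probability

$$\tfrac12\big(1-\cos(2\pi A_0+\vartheta t_j+\vartheta\,u_0\cdot\Gamma)\big).$$

A Gaussian of standard deviation at least $k/2\pi$, reduced modulo 1, has density $1+O(\exp(-k^2/2))$. So, up to negligible statistical distance, $\Gamma$ is standard Gaussian and $A'$ is computed from it.

If $A_0$ is uniform, the acceptance probability given $\Gamma$ is $1/2$, and the output is Gaussian.

For an LWE sample, the angle equals $\vartheta(t_j+u^s\cdot\Gamma)+2\pi\chi+O(k/Q)$ modulo $2\pi$. Averaging over $\chi$, the acceptance probability given $\Gamma$ is $\frac12\pi_c(t_j+u^s\cdot\Gamma)+O(k/Q)$. For $s\ne0$ its mean is negligibly close to $1/2$, so the output is negligibly close to the stated law.

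In both cases, $k$ trials per column suffice except with negligible probability. ∎

For Theorem 5.2, set

$$k=\lfloor n^{\min(\eta/10,\,1/500)}\rfloor,\qquad w=\tau/k^4.$$

Call a first-layer neuron *tied* if

$$a_i\in[\tau,2\tau],\qquad\bar h_i\ge0,\qquad-w\le z_i+\bar h_i+\beta r_0a_i<0 .$$

This property depends only on $\mathcal F$, and it implies $z_i<0$. For a typical pair it also implies $i\in S$. For a tied neuron,

$$\varphi_i(t)=\max\big\{-\beta r_0t^2,\ \ a_i(z_i+\bar h_i+\beta r_0a_i)-\beta r_0(t-a_i)^2\big\}.$$

Therefore

$$u_i^*=0,\qquad\varphi_i(0)=0,\qquad\varphi_i(a_i)\ge-2\tau w.\tag{8}$$

**Lemma C.2.** Whp there are $\Omega(nw)$ tied neurons.

*Proof.* Condition on the set $I$ of inactive first-layer neurons, which whp has size at least $n/3$. Also condition on all parameters except the incoming weights, bias and outgoing weights of each $i\in I$. This fixes $r_0$, $\beta$, $\omega^0$ and the vector $\alpha^2$ of Appendix A.2. The remaining parameter triples are independent, and each has its original law conditioned on $z_i<0$.

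Consider one triple under its original law. We have $a_i\sim N(0,2\|\alpha^2\|^2/n)$, so $a_i\in[\tau,2\tau]$ with probability $\Omega(1)$. Independently, $\bar h_i=r_0G_i\cdot\omega^0/d$ has variance $o(1)$. By symmetry, with probability $\Omega(1)$ we have both $0\le\bar h_i\le1$ and $|W_i^0x|\le2$.

Given these events, the neuron is tied if its bias falls in a certain interval of length $w$ within $O(1)$ of zero. This has probability $\Omega(w)$. Being tied implies $z_i<0$, so conditioning on $z_i<0$ only increases the probability. A Chernoff bound finishes the proof. ∎

### C.2 Main Proof

*Proof of Theorem 5.2.* Suppose $V$ reaches the stated accuracy with probability bounded away from zero for infinitely many $n$. Set

$$r_2=r_1-\tau/k^9 .$$

Both $n^{-\eta}$ and $\delta$ are at most $k^{-10}$. By Proposition 4.2, Lemma 3.5 and Lemma C.2, the following events hold together with probability at least some constant $p_0>0$:

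- $f(x)<0$, after a global change of sign if necessary;
- the pair $(f,G^\circ)$ is typical and has $\Omega(nw)$ tied neurons;
- $\sqrt{2d}\,V(f,x)\ge r_2$.

Fix a value of $\mathcal F$ for which their conditional probability is at least $p_0$, and build it into a circuit.

*The test.* Given $H\in\mathbb R^{S\times d}$, set $G^\circ=U^\top H+(I-U^\top U)G'$, with $G'$ a fresh standard Gaussian matrix. Then $UG^\circ=H$. Form the network (3). Accept if (T1) and (T2) hold and $\sqrt{2d}\,V(f,x)\ge r_2$.

This test has polynomial size. It accepts a Gaussian $H$ with probability at least $p_0$.

*The planted matrix.* Since $nw=\sqrt n/k^4$, we can choose $k$ disjoint blocks of tied neurons, each of size $B=\lfloor\sqrt n/k^6\rfloor$. Let $u_b\in\mathbb R^S$ agree with $a$ on block $b$ and vanish elsewhere. Let $u_0=u^*$. By (8), these $k+1$ vectors have disjoint supports. Set

$$\sigma=\tau\sqrt B=\Theta(\rho/k^3),\qquad\vartheta=k/\sigma .$$

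Then $\sigma\le\|u_b\|\le2\sigma$ for $b\ge1$. Draw $H$ as in Lemma C.1 with $t=g$.

Whp $s\ne0$. In that case $\vartheta\|u^s\|\ge k$, $\;\|u^s\|\lesssim\rho$ and $\vartheta\rho=O(k^4)=O(n^{1/120})$. So Lemma B.2 applies to $u^s$. By (8),

$$\varphi(u^s)\ge\varphi(u^*)-2kB\tau w=\varphi(u^*)-2\sigma^2/k^3 .$$

Now (7) gives, whp,

$$Y(\omega_{u^s})-\varphi(u^*)\ \ge\ \frac{2c\beta r_0\sigma^2}{k^2}-\frac{2\sigma^2}{k^3}-\tilde O(\tau\delta)\ \gtrsim\ \frac{\tau}{k^8}.$$

The last step uses $\beta r_0\gtrsim1$ and $\delta\le k^{-25}$.

If (T1) or (T2) fails, the test rejects. Otherwise the pair is typical, because (T3) and (T4) depend only on $\mathcal F$. Lemma B.2 supplies the remaining hypotheses of Lemma B.1, which yields

$$F(r_2,\omega_{u^s})=-\frac{\gamma\tau}{k^9}+Y(\omega_{u^s})-\varphi(u^*)+\tilde O(\tau\delta)>0 .$$

Hence $r^*<r_2$, and the test rejects because $V$ is sound.

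The test thus accepts the planted matrix with probability $o(1)$ and a Gaussian matrix with probability at least $p_0$. This contradicts Lemma C.1. ∎

## D. Proof for Finite $p>2$

Here $L=1$. Let $q=p/(p-1)\in(1,2)$ and $k=\lfloor n^{(2-q)/20}\rfloor$. Define

$$\Psi(h)=b^1+\sum_ia_i\,\mathrm{relu}(z_i+h_i),\qquad R=\min\{\|h\|:\Psi(h)\ge0\}.$$

Then $f(x+v)=\Psi(W^0v)$, and whp $\Psi$ is $O(1)$-Lipschitz. We first find $2^k$ nearly optimal directions for this Euclidean problem.

**Lemma D.1.** Whp $1\lesssim R\lesssim1$, and there are pairwise orthogonal $u_0,\dots,u_k\in\mathbb R^n$, determined by $\Psi$, with the following properties. We have $\|u_b\|\gtrsim\tau$ for $b\ge1$. For every $s\in\{0,1\}^k$, we have $\|u^s\|=(1+o(1))R$ and

$$\Psi\Big(R\,(1+k^4n^{-3/2})\frac{u^s}{\|u^s\|}\Big)\gtrsim k^4n^{-3/2}.$$

*Proof.* Moving each active neuron with $a_i>0$ upward in proportion to $a_i$ shows that $R\lesssim1$. The Lipschitz bound gives $R\gtrsim1$. Let $h^*$ be a minimizer, so that $\Psi(h^*)=0$.

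There are $\Omega(n)$ neurons with $z_i>1$ and $|a_i|\ge\tau$, and all but $R^2$ of them are strictly active at $h^*$. So the generalized gradient of $\Psi$ at $h^*$ does not contain zero. The multiplier rule for locally Lipschitz problems (Clarke, 1983, Theorem 6.1.1) then makes $h^*$ a nonnegative multiple of an element of that generalized gradient. That is,

$$h_i^*=\kappa a_iD_i^*,\qquad D_i^*\in\partial\,\mathrm{relu}(z_i+h_i^*)\subseteq[0,1].$$

The same neurons give $\kappa=O(R)$, while $R\le\kappa\|a\|$. So $\kappa=\Theta(R)$ and $\|h^*\|_\infty\lesssim\tau$.

Scale $h^*$ by $1+t$, with $|t|\le1$. A neuron with $|z_i|>2\|h^*\|_\infty$ changes $\Psi$ by exactly $t(h_i^*)^2/\kappa$. For each of the other $\tilde O(\sqrt n)$ neurons, both this quantity and the true change are $\tilde O(|t|/n)$. Thus

$$\Psi((1+t)h^*)=tR^2/\kappa+\tilde O(|t|\tau).\tag{9}$$

Whp there are $k$ neurons with $a_i\in[\tau,2\tau]$ and $|z_i+\kappa a_i/2|\le k^2/n$. Indeed, for each fixed $\kappa\lesssim1$, the number meeting half this tolerance is binomial with mean $\Omega(k^2)$. A Chernoff bound and a union bound over a $1/n$-grid of values of $\kappa$ prove the claim.

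Label these neurons $1,\dots,k$. Each has $z_b<0$. None has $z_b+h_b^*=0$, since resetting $h_b^*$ to zero would then shorten $h^*$ without changing $\Psi$. Hence $h_b^*=s_b^*\kappa a_b$ for some $s^*\in\{0,1\}^k$. Let $u_b$ have the single nonzero entry $\kappa a_b$ in position $b$. Let $u_0$ be $h^*$ with these $k$ entries set to zero.

Put $A_s=\sum_b(s_b-s_b^*)a_b^2=O(k/n)$. Then $\|u^s\|^2=R^2+\kappa^2A_s$. For $|t|\lesssim k/n$,

$$\Psi((1+t)u^s)-\Psi((1+t)h^*)=\sum_b(s_b-s_b^*)a_b\big(z_b+(1+t)\kappa a_b\big)=\frac{\kappa A_s}2+\tilde O(k^3n^{-3/2}).$$

The point in the statement is $(1+t)u^s$ with

$$t=k^4n^{-3/2}-\frac{\kappa^2A_s}{2R^2}+\tilde O(k^2/n^2).$$

Adding (9), the terms in $A_s$ cancel. What remains is $k^4n^{-3/2}R^2/\kappa+\tilde O(k^3n^{-3/2})$. ∎

Let $m_q=(\mathbb E|N|^q)^{1/q}$ for $N\sim N(0,1)$. The next lemma supplies the gain from planting.

**Lemma D.2.** Let $X$ have density proportional to $1-c\cos\theta X$ relative to $N(0,1)$. For large $\theta$, we have $\mathbb E|X|^q\ge m_q^q+\Omega(\theta^{-1-q})$.

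*Proof.* For $0<q<2$ there is $C_q>0$ with $|X|^q=C_q\int_0^\infty(1-\cos tX)\,t^{-1-q}\,dt$. Also,

$$\mathbb E[\cos tN\cos\theta N]=\exp(-(t^2+\theta^2)/2)\cosh\theta t.$$

Combining the two identities gives

$$\mathbb E|X|^q-m_q^q=\frac{c\,C_q}{1-c\exp(-\theta^2/2)}\int_0^\infty\exp\Big(-\frac{t^2+\theta^2}2\Big)(\cosh\theta t-1)\,t^{-1-q}\,dt .$$

The integrand is nonnegative, and it is $\Omega(\theta^{-1-q})$ on $[\theta,\theta+1]$. ∎

*Proof of Theorem 5.3.* Use the normalized norms $|\omega|_p=d^{-1/p}\|\omega\|_p$. Rescale radii, including the output of $V$, so that $\epsilon_p^*$ becomes

$$r_p^*=\min\{|\omega|_p:\Psi(G\omega/d)=0\}.$$

*The Gaussian case.* For a unit vector $u$, the quantity $|G^\top u|_q$ has mean at most $m_q$ and is $d^{-1/2}$-Lipschitz in $G$. As in Milman's proof of Dvoretzky's theorem, Gaussian concentration and an $n^{-2}$-net give

$$\max_{\|u\|=1}|G^\top u|_q\le m_q+\tilde O(\sqrt{n/d}).$$

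By Hölder's inequality and $d\ge n^4$, whp $r_p^*\ge(R/m_q)(1-\tilde O(n^{-3/2}))$.

Suppose the theorem fails. Then, for infinitely many $n$ and with probability at least some constant $p_0>0$, the verifier certifies

$$r_3=(R/m_q)(1-kn^{-3/2}).$$

Fix $Gx$ and the parameters other than $W^0$ so that this has conditional probability at least $p_0/2$. We may also require that Lemma D.1 holds, that $\|a\|=O(1)$, and that $\|G\hat x\|\lesssim\sqrt n$. Write $g_x$ for the fixed value of $G\hat x$.

Given a matrix $H\in\mathbb R^{n\times d}$, form the network with

$$G=H+(g_x-H\hat x)\hat x^\top,$$

and accept if $V$ certifies $r_3$. A Gaussian $H$ gives the correct conditional law of $G$, so it is accepted with probability at least $p_0/2$.

*The planted case.* Draw $H$ from Lemma C.1, using the vectors of Lemma D.1, $t=0$, and $\vartheta=k/\min_{b\ge1}\|u_b\|\lesssim k\sqrt n$. Let $\hat u=u^s/\|u^s\|$ and $X=H^\top\hat u$.

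Given $s\ne0$, the $X_j$ are independent and have the law of Lemma D.2 with $k\le\theta\lesssim k\sqrt n$. The components of the columns orthogonal to $\hat u$ are standard Gaussian and independent of $X$.

Our choice of $k$ gives $(k\sqrt n)^{-1-q}\ge k^7n^{-3/2}$. By Lemma D.2 and Chebyshev's inequality, whp

$$|X|_q\ge m_q(1+k^5n^{-3/2}).$$

Take $\omega_j=\mathrm{sign}(X_j)|X_j|^{q-1}/|X|_q^{q-1}$. Then $|\omega|_p=1$, $\;\|\omega\|\le\sqrt d$ and $X\cdot\omega/d=|X|_q$.

The part of $H\omega/d$ orthogonal to $\hat u$ has norm $\tilde O(\sqrt{n/d})$. The columns of $H$ are independent and centered, so whp $\|H\hat x\|\lesssim\sqrt n$. The rank-one correction therefore also contributes $\tilde O(\sqrt{n/d})$. Hence

$$\big\|G\omega/d-|X|_q\,\hat u\big\|\lesssim n^{-3/2}.$$

Multiply $\omega$ by $R(1+k^4n^{-3/2})/|X|_q$. By Lemma D.1 and the Lipschitz bound on $\Psi$, the resulting perturbation crosses the decision boundary. Thus whp

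$$r_p^*\le\frac R{m_q}\cdot\frac{1+k^4n^{-3/2}}{1+k^5n^{-3/2}}<r_3 .$$

By soundness, the test accepts the planted matrix with probability $o(1)$. This contradicts Lemma C.1. ∎
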